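# Completeness of sensor-based interfaces for mean-square refinement of linear stochastic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller designed on one model can be deployed on another through an interface, whose precision bounds what is lost on every specification. We prove a converse. We consider two stabilisable and detectable LTI models with unconstrained inputs and i.i.d. noise of finite variance. The model on which the controller is deployed is left invertible and minimum phase from input to performance output, and satisfaction is measured in long-run root mean square. Then the largest loss over all specifications, with a new nonlinear controller allowed for each, is either infinite or equal to the precision of a single sensor-based interface. LTL safety formulas approach this loss. For Gaussian noise and a state-based design model with the same dynamics, the loss is given by a small semidefinite program. Interfaces that couple the noise one step at a time can be worse by an arbitrarily large factor.

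## 1 Introduction

Correct-by-design controllers are synthesised on models that are better instrumented than the systems they will control. Haesaert, Van den Hof and Abate [12] bridge this difference for linear time-invariant (LTI) systems. They run the design model inside the controller and make the plant follow it through an observer and a *sensor-based interface*. The precision of the interface bounds the resulting deviation, whatever the specification.

Such a bound describes one architecture. It leaves open whether the deviation is forced by the sensors, or whether a controller tailored to the specification could avoid it. Tailoring is difficult, since a temporal property of a hidden state depends on the whole hidden trajectory. This work determines the worst-case loss without solving those individual problems.

#### Contributions

We consider stabilisable and detectable LTI models with unconstrained inputs and i.i.d. noise of finite variance, started in steady state. The plant satisfies a minimum-phase condition (Assumption 1). Satisfaction is measured by the long-run root-mean-square distance to a correct trace.

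1. **Interfaces are complete** (Theorem 1). The worst loss over all specifications is finite exactly when an algebraic matching condition holds. It then equals the precision of the best interface, and safety formulas of linear temporal logic (LTL) approach it. The two models may differ in dynamics, dimensions, sensors and noise distributions.
2. **The loss can be computed** for Gaussian noise and a state-based design model with the dynamics of the plant (Theorem 2). A semidefinite program gives the loss and an optimal interface, which adds one term to that of [12]. One-step couplings can be worse by an unbounded factor.
3. **The classical architecture has a sharp limit** (Theorem 3). In the same Gaussian setting, let the process noises agree and the Kalman error covariance be nonsingular. An interface can leave the inputs of the given controller unchanged, with bounded state error, if and only if the state matrix is power bounded.

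#### Related work

Interfaces were introduced in [8]. Stochastic versions rest on simulation functions [13], moment metrics [20] or couplings of transition kernels [11]. Stamouli, Tsiamis and Pappas [19] treat two partially observed models with bounded design inputs, and suggest exploring a connection with optimal transport. These results give upper bounds. The converse results in [5, 16] concern nondeterministic systems and a prescribed refinement architecture. If no architecture is prescribed, it is undecidable whether one finite Markov decision process can reproduce all trace distributions of another [6].

Theorem 1 is a feedback analogue of the randomisation criterion of Blackwell and Le Cam [4, 15]; see [10] for sequential experiments. In those results a decision maker can be asked to report an observation. Here a specification sees only the output of a dynamical system, and the correct trace may be selected in hindsight. Our proof uses the averaging argument behind process distances [9] and the closedness of causal couplings [3, 14]. The idea of extracting a decoder from a successful controller appears in [18].

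Closest to Section 6 is the work of Freirich, Michaeli and Meir [7] on finite-horizon filters whose output has the law of the state. There is no control in their setting. They solve the class of filters driven by the current innovation, to which our Proposition 2 corresponds. They also observe numerically, on an oscillator, that storing unused information helps. The term *prophecy variable* is borrowed from [1].

#### Structure of the article

Sections 2 and 3 give the definitions and the problem. Section 4 shows that interfaces are sound, and Section 5 that they are complete. Section 6 treats Gaussian noise, and Section 7 presents two case studies.

## 2 Preliminaries

### 2.1 Signals and filters

We write $|\cdot|$ for the Euclidean and operator norms, $|x|_S^2=x^TSx$, and $a(\le t)$ for the history of a signal up to time $t$. The *power* of a random signal is the seminorm

$$\|a\|=\limsup_{T\to\infty}\Big(\frac1T\sum_{t=0}^{T-1}\mathbb E|a(t)|^2\Big)^{1/2}.$$

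A *filter* is a real rational matrix $V(\lambda)=\sum_{k\ge k_0}V_k\lambda^{-k}$ whose finite poles lie in the open unit disc. The integer $k_0$ may be negative. A filter acts by $(Va)(t)=\sum_kV_ka(t-k)$, and $|V|_1:=\sum_k|V_k|$ is finite. If $a$ is square integrable at each time and vanishes before some time, Young's inequality gives $\|Va\|\le|V|_1\|a\|$.

### 2.2 Specifications and precision

**Definition 1 (Satisfaction).** A specification is a nonempty Borel set $\psi$ of sequences in $\mathbb R^q$. A random signal $z$ satisfies $\psi$ with precision $\varepsilon$ if, possibly on an extended probability space, there is a random $\zeta\in\psi$ with $\|z-\zeta\|\le\varepsilon$. We call $\zeta$ a *witness*.

This is a time-averaged form of the second-moment guarantee in [12]. The witness may depend on the entire future.

**Definition 2 (Box formula).** Take a finite non-blocking transition system, and assign pairwise disjoint boxes in $\mathbb R^q$ to its states. Let $p_v$ say that the output lies in the box of state $v$. The associated box formula is the LTL safety formula

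$$\bigvee_{v\text{ initial}}p_v\ \wedge\ \Box\bigwedge_v\Big(p_v\Rightarrow\bigcirc\bigvee_{v\to v'}p_{v'}\Big).$$

If the states carry outputs in $\mathbb R^q$, the boxes can be placed within any distance $\delta>0$ of these outputs. Each trace of the formula then determines a run, each run arises in this way, and the trace stays within $\delta$ of the output of the run.

## 3 Problem statement

### 3.1 Models and controllers

The plant is

$$\mathbf M:\quad\begin{aligned}x(t+1)&=Ax(t)+Bu(t)+Fw_1(t),\\ y(t)&=Cx(t)+Ew_2(t),\\ z(t)&=Hx(t)+Du(t),\end{aligned}\tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $z\in\mathbb R^q$. The vectors $(w_1(t),w_2(t))$ are i.i.d., with zero mean, identity covariance and otherwise arbitrary distribution. The pair $(A,B)$ is stabilisable and $(A,C)$ is detectable.

Fix gains $K,L$ such that $A_K:=A-BK$ and $A-LCA$ are stable, and put $H_K=H-DK$. Define an observer and a new input $r$ by

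$$\begin{aligned}\eta(t)&=y(t)-C\big(A\hat x(t-1)+Bu(t-1)\big),\\ \hat x(t)&=A\hat x(t-1)+Bu(t-1)+L\eta(t),\\ u(t)&=-K\hat x(t)+r(t).\end{aligned}\tag{2}$$

Before time $0$ this loop runs in steady state with $r=0$. From time $0$ on, a *controller* selects $u(t)$ as a Borel function of $y(\le t)$, the past inputs and an independent random seed. We require only that each $u(t)$ is square integrable. Equivalently, $r(t)$ is a square integrable function of $\eta(\le t)$ and the seed.

Neither $e=x-\hat x$ nor $\eta$ depends on the controller, and

$$z=d+Ur,\tag{3}$$

where

$$U(\lambda)=D+H_K(\lambda I-A_K)^{-1}B,\qquad d(t)=He(t)+H_K\sum_{k\ge0}A_K^kL\eta(t-k).$$

The process $\xi=(\eta,d)$ is a stable filtering of the noise. It is therefore stationary, ergodic and square integrable.

The *design model* $\bar{\mathbf M}$ is a second model of this kind, with the same $q$ and with $\bar U\ne0$. Bars mark its matrices and signals. It is *state-based* if $\bar y=\bar x$. Throughout, we make one further assumption on the plant.

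**Assumption 1.** The matrix $\begin{bmatrix}A-\lambda I&B\\H&D\end{bmatrix}$ has full column rank for all $|\lambda|\ge1$.

This holds, for example, if $z=(H_0x,D_0u)$ with $(A,H_0)$ detectable and $D_0$ nonsingular, however small. The assumption makes $U(\lambda)$ injective for $|\lambda|\ge1$. Inverting the Smith–McMillan form of $U$ thus gives a filter $V$ with $VU=I$.

### 3.2 Problem statement

Let $\varepsilon(\mathbf M,\psi)$ be the infimum of the precisions with which controllers of $\mathbf M$ satisfy $\psi$. We want to determine the *loss*

$$\Lambda=\sup_\psi\big(\varepsilon(\mathbf M,\psi)-\varepsilon(\bar{\mathbf M},\psi)\big),\tag{4}$$

where $\psi$ ranges over all specifications with $\varepsilon(\bar{\mathbf M},\psi)<\infty$.

## 4 Observer-based controller refinement

The models are *matched* if $\bar U=UN$ for a rational matrix $N$. In that case $N=V\bar U$ is a filter. The *latency* $\kappa\in\mathbb Z$ is the least $k$ with $N_k\ne0$. If the models share $A,B,H,D,K$, then $N=I$ and $\kappa=0$.

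**Definition 3 (Sensor-based interface).** For matched models, an interface is a joint distribution of processes $(\xi,\bar\xi,\rho)$ with the following properties.

1. The processes $\xi$ and $\bar\xi$ have the laws given by their models.
2. The correction $\rho(t)\in\mathbb R^m$ is square integrable and vanishes for $t<0$.
3. For all $t\ge0$,

$$I_t:=\big(\bar\eta(\le t-\kappa),\rho(\le t)\big)\ \text{ is conditionally independent of }\xi\text{ given }\eta(\le t).\tag{5}$$

Its *precision* is $\|d+U\rho-\bar d\|$.

An interface thus turns real measurements into simulated measurements and a correction. It depends on neither a controller nor a specification.

**Proposition 1.** An interface of precision $\varepsilon$ refines every controller of $\bar{\mathbf M}$ to a controller of $\mathbf M$, and the two closed loops can be coupled so that $\|z-\bar z\|=\varepsilon$. In particular, $\Lambda\le\varepsilon$.

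**Proof.** Draw $I_0$ from its conditional law given $\eta(\le0)$. At time $t\ge1$, draw $I_t$ from its conditional law given $(I_{t-1},\eta(\le t))$. By (5), these laws are unchanged if we also condition on $\xi$. The procedure therefore reproduces the joint law of $(\xi,\bar\eta,\rho)$.

Feed $\bar\eta$ to the design controller, with an independent seed. At time $t$ it has returned $\bar r(\le t-\kappa)$, so we can apply

$$r(t)=(N\bar r)(t)+\rho(t),\qquad t\ge0.\tag{6}$$

For the analysis, draw $\bar d$ from its conditional law given $(\xi,\bar\eta,\rho)$. Then $\bar z=\bar d+\bar U\bar r$ has exactly the law of the design closed loop. By (3), $z-\bar z$ equals $d+U\rho-\bar d$, apart from the response to the finitely many values of $N\bar r$ at negative times. That response has zero power.

Finally, a witness for $\bar z$ can be drawn from its conditional law given $\bar z$. The triangle inequality gives $\Lambda\le\varepsilon$. ∎

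## 5 Completeness of sensor-based interfaces

**Theorem 1.** Consider the models of Section 3 under Assumption 1.

(a) If they are not matched, then $\Lambda=\infty$, even when (4) is restricted to box formulas.

(b) If they are matched, then $\Lambda$ is the minimum precision of a sensor-based interface. There are box formulas $\psi_j$ with

$$\varepsilon(\bar{\mathbf M},\psi_j)\to0,\qquad\varepsilon(\mathbf M,\psi_j)\to\Lambda.$$

Moreover, there is a stationary, square integrable process $(\xi,\bar\xi,\rho)$ that satisfies (5) for all $t\in\mathbb Z$ and becomes an optimal interface when $\rho$ is set to zero before time $0$.

By Proposition 1, $\Lambda$ is then also the distance within which the plant can imitate every design closed loop, even if the imitating controller may depend on the one imitated.

The formula $\psi_j$ asks the controller to announce its measurements through large inputs. The announcements, together with the remaining part of the output, must be statistically typical of the design model. We show that any controller of the plant that nearly achieves this contains an interface.

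**Proof of (a).** Put $V^\perp=I-UV$. Then $V^\perp U=0$ and $V^\perp\bar U\ne0$. Choose a root of unity $\omega\ne\pm1$ and a real vector $b$ with $(V^\perp\bar U)(\omega)b\ne0$. Let $\zeta$ be the periodic steady-state response of $\bar U$ to $\bar r(t)=\gamma\operatorname{Re}(\omega^t)b$. Let $\psi$ be a box formula whose traces stay within distance $1$ of $\zeta$.

This input shows that $\varepsilon(\bar{\mathbf M},\psi)\le\|\bar d\|+1$. For every controller of the plant, $V^\perp(z-\zeta)=V^\perp d-V^\perp\zeta$, where signals are set to zero before time $0$. Hence

$$|V^\perp|_1\big(\varepsilon(\mathbf M,\psi)+1\big)\ge\|V^\perp\zeta\|-\|V^\perp d\|.$$

The right-hand side tends to infinity with $\gamma$. ∎

**Proof of (b).** Choose unit vectors $a,b$ with $a^TN_\kappa b\ne0$, and write

$$\lambda^\kappa a^TN(\lambda)b=\frac{\sum_{k=0}^g\beta_k\lambda^{-k}}{\sum_{k=0}^g\alpha_k\lambda^{-k}},\qquad\alpha_0=1,\quad\beta_0\ne0.\tag{7}$$

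*Step 1: the formulas.* Fix $j\ge2$. Choose a quantiser $Q$, acting separately on $\bar\eta$ and $\bar d$, with values in a finite set $\mathcal S=\mathcal S_1\times\mathcal S_2$ and with

$$\mathbb E|Q\bar\xi(0)-\bar\xi(0)|^2\le j^{-2}.$$

Let $\mu$ be the law of $j$ consecutive values of $Q\bar\xi$. Put $s_{\max}=\max_{s\in\mathcal S}|s|$ and $\theta=1/(j(1+s_{\max}^2))$. Call a word in $\mathcal S^\ell$ *typical* if the empirical distribution of its subwords of length $j$ is within $\theta$ of $\mu$ in total variation. By the ergodic theorem, we can fix $\ell\ge\max(j/\theta,gj)$ such that a block of $\ell$ values of $Q\bar\xi$ is typical with probability at least $1-\theta^2/4$.

Call a sequence $s=(s_1,s_2)$ *admissible* if it is a concatenation of typical words. In such a sequence, the empirical distribution of the first $T$ subwords of length $j$ is within $2\theta+o(1)$ of $\mu$ as $T\to\infty$, uniformly in $s$. In particular, every random admissible sequence satisfies

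$$\|s\|^2\le\mathbb E|Q\bar\xi(0)|^2+2.\tag{8}$$

Number the elements of $\mathcal S_1$ by a bijection $c:\mathcal S_1\to\{1,\dots,|\mathcal S_1|\}$. For a gain $\gamma>0$, to be fixed in Step 3, define

$$\sigma(t)=\begin{cases}\gamma\,c(s_1(t))&\text{if }t\ge0\text{ and }t\bmod\ell\ge g,\\0&\text{otherwise,}\end{cases}\qquad\bar r_s=\sigma b,\qquad\zeta_s=s_2+\bar U\bar r_s.$$

The first $g$ positions of each block are thus silent.

Since $\bar r_s$ is bounded, we can truncate $\bar U$ so that every $\zeta_s(t)$ changes by at most $1/(2j)$. The truncated sequences are the outputs of a finite transition system. Its state holds the current typical word, the position in it and finitely many past letters. Let $\psi_j$ be an associated box formula with $\delta=1/(2j)$. Each trace of $\psi_j$ determines an admissible $s$ and stays within $1/j$ of $\zeta_s$, and every admissible $s$ arises.

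*Step 2: the design model nearly satisfies $\psi_j$.* Within each block, let the controller set $s_1(t)=Q\bar\eta(t)$ as long as this gives a prefix of the first component of some typical word. Once this fails, it completes the previous prefix to such a component by a fixed rule. It applies $\bar r=\bar r_s$, which depends only on $s_1$.

Choose $s_2$ in hindsight. If the block of $Q\bar\xi$ is typical, take $s_2=Q\bar d$ on that block. Otherwise, complete $s_1$ to a typical word by a fixed rule. Then $\bar z-\zeta_s=\bar d-s_2$ has power at most $1/j+s_{\max}\theta\le2/j$. Therefore

$$\varepsilon(\bar{\mathbf M},\psi_j)\le3/j.\tag{9}$$

*Step 3: the witness can be decoded causally.* Independent processes $\xi,\bar\xi$ with $\rho=0$ form an interface. Proposition 1 and (9) thus give $\varepsilon(\mathbf M,\psi_j)\le\|d\|+\|\bar d\|+3/j$. Choose a controller $r$ of the plant and a random admissible $s$ with

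$$\|z-\zeta_s\|\le\varepsilon(\mathbf M,\psi_j)+2/j.$$

Put $\rho=r-N\bar r_s$ on all of $\mathbb Z$. For $t\ge0$ we have

$$z-\zeta_s=d+U\rho-s_2.\tag{10}$$

From (8), (10) and $\rho=VU\rho$ we obtain $\|\rho\|\le c_1$. The constant $c_1$ depends only on the two models, and not on $j$, $\ell$ or $\gamma$.

Both $s$ and $\rho$ may depend on the future. However, (7) gives

$$\sum_{k=0}^g\beta_k\sigma(t-k)=\sum_{k=0}^g\alpha_k\,a^T(r-\rho)(t+\kappa-k).$$

In each block, solve this recursion forwards from the $g$ silent positions, omitting $\rho$. The result $\tilde\sigma(t)$ is a function of $r(\le t+\kappa)$. Its error is a linear combination of $\rho(t+\kappa-k)$, $0\le k\le\ell$, with coefficients bounded in terms of $N$ and $\ell$. Hence $\|\tilde\sigma-\sigma\|\le c_2$, where $c_2$ does not depend on $\gamma$.

At each non-silent position, let $\hat s_1(t)$ be the letter whose codeword $\gamma c(\cdot)$ is nearest to $\tilde\sigma(t)$. At silent positions use a fixed letter. Put $\hat\rho=r-N\bar r_{\hat s}$. Then

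$$\big(\hat s_1(\le t-\kappa),\hat\rho(\le t)\big)\ \text{ is a function of }r(\le t).\tag{11}$$

By Chebyshev's inequality, the long-run average probability of an error at a non-silent position is at most $4c_2^2/\gamma^2$. Each error changes $\bar r_s$ by at most $\gamma|\mathcal S_1|$. The long-run average of $\mathbb E|\hat\rho(t)-\rho(t)|$ is therefore at most $4c_2^2|N|_1|\mathcal S_1|/\gamma$. We fix $\gamma$ so that both bounds are at most $1/j$. This choice does not depend on the controller. The silent positions have density $g/\ell\le1/j$.

*Step 4: a stationary limit.* Extend $s$ and $\hat s_1$ by zero to negative times. Let $\tau_j$ be uniform on $\{0,\dots,T_j-1\}$ and independent of everything else. For sufficiently large $T_j\ge j$, the following hold.

- (i) $\mathbb E|\rho(\tau_j+k)|^2\le(c_1+1)^2$ for all $k\le j$.
- (ii) For $|k|\le j$, both $\Pr(\hat s_1\ne s_1)$ and $\mathbb E|\hat\rho-\rho|$, evaluated at $\tau_j+k$, are at most $3/j$.
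- (iii) For $|k|\le j$, the $j$ letters of $s$ starting at $\tau_j+k$ have a law within $3/j$ of $\mu$.
- (iv) $\mathbb E|z(\tau_j)-\zeta_s(\tau_j)|^2\le(\varepsilon(\mathbf M,\psi_j)+3/j)^2$.

Let $\Lambda_*=\liminf_j\varepsilon(\mathbf M,\psi_j)$. By (i) and (iii), the laws of the shifted processes $(\xi,s,\rho)(\tau_j+\cdot)$ are tight in the product topology. Take a subsequence that realises $\Lambda_*$ and converges weakly. Denote the limit by $(\xi,\bar\xi,\rho)$.

The limit is stationary, because a unit shift changes the $j$th law by at most $1/T_j$ in total variation. It is square integrable by (i). Its first component has the law given by the plant. By (iii) and the choice of $Q$, its second component has the law given by the design model.

To verify (5), let $f$ be a bounded continuous function of finitely many coordinates of $I_t$. Let $h$ be a bounded measurable function of $\xi$ with $\mathbb E[h\mid\eta(\le t)]=0$. Evaluate $f$ on the shifted $(\hat s_1,\hat\rho)$, and $h$ on the shifted $\xi$. Given $\tau_j$, (11) makes $f$ a function of $\eta(\le\tau_j+t)$ and the seed, so $\mathbb E[fh]=0$.

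By (ii), the decoded processes have the same limit as $(s_1,\rho)$, jointly with $\xi$. Since the law of $\xi$ does not depend on $j$, we can approximate $h$ in $L^1$ by bounded continuous functions, uniformly in $j$. Hence $\mathbb E[fh]=0$ in the limit. The choice $h=\mathbb E[f\mid\xi]-\mathbb E[f\mid\eta(\le t)]$ now shows that these two conditional expectations agree. This is (5).

To bound the precision, truncate $U$ after lag $k$. By (i), this changes $(U\rho)(\tau_j)$ by at most $(c_1+1)\sum_{i>k}|U_i|$ in $L^2$, and the same bound holds in the limit. The truncated squared error is continuous and nonnegative, so its expectation is lower semicontinuous under weak convergence. Letting $k\to\infty$ and using (10) and (iv), we obtain

$$\mathbb E|d(0)+(U\rho)(0)-\bar d(0)|^2\le\Lambda_*^2.$$

Setting $\rho$ to zero before time $0$ changes $U\rho$ by a signal of zero power. We have thus found an interface of precision at most $\Lambda_*$, and Proposition 1 gives $\Lambda\le\Lambda_*$. Conversely, (4) and (9) give $\varepsilon(\mathbf M,\psi_j)\le\Lambda+3/j$. All claims follow. ∎

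**Corollary 1.** If the models are matched and both have Gaussian noise, some optimal interface is jointly Gaussian.

**Proof.** Replace the stationary process of Theorem 1 by the Gaussian process with the same means and covariances. The laws of $\xi$ and $\bar\xi$ and the precision are unchanged. The residual $\xi-\mathbb E[\xi\mid\eta(\le t)]$ is linear in $\xi$, and by (5) it is uncorrelated with $(\eta(\le t),I_t)$. In the Gaussian version it is therefore independent of them, which gives (5). ∎

## 6 Gaussian disturbances: the optimal interface

In this section all noise is Gaussian, $EE^T\succ0$, and $(A,F)$ is stabilisable. The design model is state-based and shares $A,B,H,D$ with the plant. Its process noise has an arbitrary covariance $W=\bar F\bar F^T$. The case $W=0$ is that of [12], while $W=FF^T$ isolates the effect of the sensors.

Let $L$ be the steady-state Kalman gain [2]. Then $\eta$ is i.i.d., and $e(t)\sim\mathcal N(0,P)$ is independent of $\eta(\le t)$. Write $L\eta=G\nu$, where $\nu$ is $\eta$ normalised to identity covariance. We have

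$$GG^T=APA^T+FF^T-P.\tag{12}$$

Let $K$ be the LQ gain for the cost $|z|^2$. Under Assumption 1, the Riccati equation has a stabilising solution $S\succeq0$ [17], with

$$S=A_K^TSA_K+H_K^TH_K,\qquad B^TSA_K+D^TH_K=0,\qquad R:=D^TD+B^TSB\succ0.\tag{13}$$

Take $\bar K=K$ and $\bar L=I$. Then $\bar\eta$ is the i.i.d. $\mathcal N(0,W)$ process noise of the design model, and (6) becomes

$$u=\bar u+K(\bar x-\hat x)+\rho.$$

The difference $\Delta=\hat x-\bar x$ satisfies

$$\Delta(t+1)=A_K\Delta(t)+B\rho(t)+G\nu(t+1)-\bar\eta(t+1).\tag{14}$$

Let $\mathcal F_t$ be generated by $(\eta,\bar\eta,\rho)(\le t)$. By (5), each of $\nu(t+1)$ and $He(t)$ is independent of $\mathcal F_t$. Consequently

$$\mathbb E|z(t)-\bar z(t)|^2=\operatorname{tr}(HPH^T)+\mathbb E|H_K\Delta(t)+D\rho(t)|^2.\tag{15}$$

**Theorem 2.** In this setting, $\Lambda^2$ is the minimum of

$$J(Y,Z)=\operatorname{tr}(HPH^T)+\operatorname{tr}\big(S(GG^T+W)\big)-2\operatorname{tr}(G^TY)-\operatorname{tr}(BR^{-1}B^TZ)$$

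subject to

$$Z\succeq0,\qquad Z+YY^T\preceq\Phi:=A_K^TZA_K+SWS.\tag{16}$$

For each feasible pair, the following interface achieves $\lim_t\mathbb E|z(t)-\bar z(t)|^2=J(Y,Z)$. Draw $p(-1)\sim\mathcal N(0,Z)$ and $\bar\eta(\le-1)$ independently. At each $t\ge0$:

1. Form $\phi(t)=p(t-1)+Y\nu(t)+v(t)$, with fresh noise $v(t)\sim\mathcal N(0,\Phi-Z-YY^T)$.
2. Draw $(p(t),\bar\eta(t))$ from $\mathcal N(0,Z)\otimes\mathcal N(0,W)$, conditioned on $A_K^Tp(t)+S\bar\eta(t)=\phi(t)$.
3. Apply $u=\bar u+K(\bar x-\hat x)+R^{-1}B^Tp$.

By a Schur complement, (16) is a linear matrix inequality. The vector $p\in\mathbb R^n$ is a prophecy variable. It fixes part of the future simulated noise, so that the input can act on that noise in advance. The design controller cannot detect this.

For $W=0$, only $Y=0$, $Z=0$ is feasible. The steady-state design of [12] is then optimal, once its observer is allowed to use the current measurement.

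Both bounds in the theorem follow from one identity.

**Lemma 1.** Let $(\nu,\bar\eta,\rho,p)$ be stationary, square integrable and adapted to a filtration $\mathcal F_t$. Let $\nu(t+1)\sim\mathcal N(0,I)$ be independent of $\mathcal F_t$, and let $\bar\eta(t)\sim\mathcal N(0,W)$. Put $\phi=A_K^Tp+S\bar\eta$, and suppose that

$$\mathbb E[p(t)\bar\eta(t)^T]=0,\qquad\mathbb E[\phi(t)\mid\mathcal F_{t-1}]=p(t-1).\tag{17}$$

Then $Y=\mathbb E[\phi\nu^T]$ and $Z=\mathbb E[pp^T]$ satisfy (16). For the stationary solution of (14), the right-hand side of (15) equals

$$J(Y,Z)+\mathbb E|\rho-R^{-1}B^Tp|_R^2.$$

**Proof.** By (17), $\mathbb E[\phi\phi^T]=\Phi$. The vectors $p(t-1)$, $Y\nu(t)$ and $\phi(t)-p(t-1)-Y\nu(t)$ are pairwise orthogonal, which gives (16).

Put $h=A_K\Delta+B\rho$ and $f(t)=h(t-1)+G\nu(t)=\Delta(t)+\bar\eta(t)$. By (13),

$$|H_K\Delta+D\rho|^2=|\Delta|_S^2-|h|_S^2+|\rho|_R^2.\tag{18}$$

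By stationarity,

$$\mathbb E|\Delta|_S^2-\mathbb E|h|_S^2=\operatorname{tr}\big(S(GG^T+W)\big)-2\mathbb E[f^TS\bar\eta].$$

Now use $S\bar\eta=\phi-A_K^Tp$ and $A_Kf=h-B\rho+A_K\bar\eta$. With (17), these give

$$\mathbb E[f^TS\bar\eta]=\big(\mathbb E[h^Tp]+\operatorname{tr}(G^TY)\big)-\big(\mathbb E[h^Tp]-\mathbb E[\rho^TB^Tp]\big).$$

Substituting into (18) and completing the square in $\rho$ proves the lemma. ∎

**Proof of Theorem 2.** Take the optimal stationary process of Theorem 1, and define

$$p(t)=\mathbb E\Big[\sum_{k\ge0}(A_K^T)^kS\bar\eta(t+1+k)\Bigm|\mathcal F_t\Big].$$

The first condition in (17) holds because $\bar\eta$ is i.i.d. and centred. The second is the tower property. Lemma 1 yields a feasible pair with $J(Y,Z)\le\Lambda^2$.

Conversely, fix a feasible pair. Suppose that $p(t-1)\sim\mathcal N(0,Z)$ is independent of $\bar\eta(\le t-1)$. Then $\phi(t)\sim\mathcal N(0,\Phi)$ is independent of this history too. This is the law of $A_K^Tp+S\bar\eta$ under the product measure in step 2. Hence $(p(t),\bar\eta(t))$ has that product law and is independent of $\bar\eta(\le t-1)$. By induction, $\bar\eta$ is i.i.d. $\mathcal N(0,W)$. The construction uses only $\eta(\le t)$ and fresh randomness, so it is an interface.

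The triple $(\nu,p,\bar\eta)$ is a stationary Markov chain for $t\ge0$. Its two-sided extension satisfies the hypotheses of Lemma 1 with the given $Y$ and $Z$, and $\rho=R^{-1}B^Tp$. Since $A_K$ is stable, the initial condition of (14) is forgotten. Thus (15) converges to $J(Y,Z)$, and Proposition 1 gives $\Lambda^2\le J(Y,Z)$. ∎

**Remark 1.** Under this interface the simulated loop has exactly its design law, and $z-\bar z$ is centred Gaussian. Consider $T$ instants at which its root mean square is at most $\varepsilon$. By Gaussian concentration and a union bound, all $T$ deviations are at most $\varepsilon(1+\sqrt{2\ln(T/\delta)})$ with probability at least $1-\delta$.

### 6.1 One-step interfaces

Call an interface *one-step* if $\bar\eta(t+1)$ is independent of $\mathcal F_t$ for all $t\ge0$. This holds when the transition kernels are coupled given the joint past, as in [11], and when the noises are independent, as in [19].

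**Proposition 2.** The least squared precision of a one-step interface is

$$\Lambda_1^2=\operatorname{tr}(HPH^T)+\operatorname{tr}\big(S(GG^T+W)\big)-2|G^TS\bar F|_*,$$

where $|\cdot|_*$ is the sum of the singular values.

**Proof.** The solutions of $YY^T\preceq SWS$ are $Y=S\bar F\Theta$ with $|\Theta|\le1$. So $\Lambda_1^2$ is the minimum of $J(Y,0)$ over feasible pairs $(Y,0)$. For $Z=0$ the interface of Theorem 2 is one-step, which proves that this value is attained.

For any one-step interface, $G\nu(t)-\bar\eta(t)$ is orthogonal to $h(t-1)$ when $t\ge1$. Also, $Y_t=\mathbb E[S\bar\eta(t)\nu(t)^T]$ satisfies $Y_tY_t^T\preceq SWS$. By (15) and (18),

$$\mathbb E|z(t)-\bar z(t)|^2\ge\Lambda_1^2+\mathbb E|h(t-1)|_S^2-\mathbb E|h(t)|_S^2.$$

If the precision is finite, then $\rho=VU\rho$ has finite power, and so does $h$. Hence $\liminf_T\mathbb E|h(T)|_S^2/T=0$. Averaging over $t$ gives the lower bound. ∎

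### 6.2 The classical architecture

Classically, a state-based controller is run on a state estimate and its output is applied unchanged. It is noted in [12] that the interface architecture sometimes reduces to this one. In our terms this means $u=\bar u$, or $\rho=K\Delta$. The simulated state $\bar x$ then serves as an estimate that obeys the stochastic dynamics of the design model exactly.

**Theorem 3.** Let $W=FF^T$ and $P\succ0$. An interface with $u=\bar u$ for $t\ge0$ and $\sup_{t\ge0}\mathbb E|x(t)-\bar x(t)|^2<\infty$ exists if and only if $\sup_k|A^k|<\infty$.

Under these hypotheses an integrator admits such an estimate. A double integrator does not, however small its sensor noise.

**Proof.** *Necessity.* Implement the interface as in Proposition 1. For $t\ge1$, the error $\tilde x=x-\bar x$ satisfies

$$\tilde x(t)+\bar\eta(t)=A\tilde x(t-1)+Fw_1(t-1).$$

Put $X(t)=\mathbb E[\tilde x(t)\tilde x(t)^T]$ and $\Gamma(t)=\mathbb E[\tilde x(t)\bar\eta(t)^T]$. Both are bounded, and $X(t)\succeq P$ because $\tilde x=e+\Delta$. Taking second moments and cancelling $W=FF^T$ gives

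$$X(t)+\Gamma(t)+\Gamma(t)^T=AX(t-1)A^T.\tag{19}$$

The vector $\bar\eta(t-k)$ is uncorrelated with all later noise terms of the recursion. Hence $\mathbb E[\tilde x(t)\bar\eta(t-k)^T]=A^k\Gamma(t-k)$ for $0\le k<t$. Bessel's inequality gives, in the Frobenius norm,

$$\sum_{k<t}|A^k\Gamma(t-k)|_{\rm F}^2\le|W|\,\mathbb E|\tilde x(t)|^2.$$

Let $(X,\Gamma)$ be a limit point of the time averages of $(X(t),\Gamma(t))$. Keep finitely many terms of the last sum, average over $t$ and use convexity. This shows that $\sum_k|A^k\Gamma|_{\rm F}^2<\infty$, so the range of $\Gamma$ lies in the stable subspace of $A$.

Choose coordinates with $A=\operatorname{diag}(A_s,A_o)$, where $A_s$ contains the eigenvalues in the open unit disc. Let $\Pi$ select the second block. Then $\Pi\Gamma=0$, and (19) gives

$$A_o(\Pi X\Pi^T)A_o^T=\Pi X\Pi^T\succ0.$$

So $A_o$ is similar to an orthogonal matrix, and $A$ is power bounded.

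*Sufficiency.* Choose the coordinates so that $A_o$ is orthogonal. Put $\Upsilon=cI-\Pi P\Pi^T$, with $c$ large enough that $\Upsilon\succeq0$. By (12),

$$A_o\Upsilon A_o^T+\Pi GG^T\Pi^T=\Upsilon+\Pi W\Pi^T.$$

Draw $\chi(0)\sim\mathcal N(0,\Upsilon)$ and $\bar\eta(\le0)$ independently. For $t\ge1$, draw $(\chi(t),\bar\eta(t))$ from $\mathcal N(0,\Upsilon)\otimes\mathcal N(0,W)$, conditioned on

$$\chi(t)+\Pi\bar\eta(t)=A_o\chi(t-1)+\Pi G\nu(t).$$

The induction in the proof of Theorem 2 shows that $\bar\eta$ is i.i.d. $\mathcal N(0,W)$. With $u=\bar u$, the vector $\Pi\Delta-\chi$ evolves by $A_o$ and has constant norm. The stable block of $\Delta$ is driven by a signal with bounded second moments. Hence $e+\Delta$ is bounded in mean square. ∎

## 7 Case studies

### 7.1 A two-zone building

The building in [12] has

$$A=\begin{bmatrix}.8725&.0625&.0375\\.0625&.8775&.025\\0&0&.99\end{bmatrix},\quad B=\begin{bmatrix}.065&0\\0&.06\\0&0\end{bmatrix},\quad F=\begin{bmatrix}.05&-.02&0\\-.02&.05&0\\0&0&.1\end{bmatrix}.$$

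The sensors read $x_1$ and $x_3$ with $E=.05I$, and $z=(x_1,x_2)$. The only invariant zero is $.99$, so Assumption 1 holds. Since $HB$ is invertible, $S=H^TH$. Take $W=FF^T$. Rounded values from the Kalman filter are

$$\operatorname{tr}(HPH^T)\approx.0113,\qquad H(W-GG^T)H^T\approx10^{-3}\begin{bmatrix}.41&-.79\\-.79&2.31\end{bmatrix}\succ0.$$

The pair $Y=SG$, $Z=S(W-GG^T)S$ is therefore feasible, and it gives $J=\operatorname{tr}(HPH^T)$. By (15) this is optimal, so $\Lambda\approx.106$. For this building, the worst loss over all specifications is exactly the Kalman estimation error. Independent simulated noise with $\rho=0$ gives about $.142$.

### 7.2 An oscillator

Let $A=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$, $B=F=\bar F=I$, $C=[1\ \ 0]$ and $E=\sqrt{3/2}$. For $s>1$, take $z=(x,\sqrt{s^2-s}\,u)$. Then

$$P=\operatorname{diag}(1,2),\quad G=(\sqrt2,0)^T,\quad S=sI,\quad R=s^2I,\quad A_K=(1-1/s)A.$$

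The pair $Y=((2s-1)/\sqrt2,\,0)^T$, $Z=\operatorname{diag}(0,s^2)$ satisfies (16) and gives $J=4$. With Proposition 2,

$$\Lambda^2\le4,\qquad\Lambda_1^2=3+(4-2\sqrt2)s.$$

Thus $\Lambda_1/\Lambda\to\infty$ as $s\to\infty$. One-step interfaces are not complete within any constant factor, already in dimension two.

## 8 Conclusions and future work

For the linear models and the mean-square semantics considered here, a finite worst-case loss is attained by a single sensor-based interface. For Gaussian state-based designs with the dynamics of the plant, this interface follows from two Riccati equations and one semidefinite program.

The result concerns the worst specification, and a particular one may lose less. The hardest formulas use large inputs, so with bounded inputs our converse does not apply. Input constraints, plants that violate Assumption 1, and nonlinear dynamics remain open.
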